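# A sharp complexity threshold for difference-of-convex regularized least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The difference-of-convex algorithm (DCA) and its variants compute critical points, and a standard test for them is least squares with a concave sparsity penalty. We ask whether a critical point of this problem can be computed in polynomial time when the accuracy is given in binary. For matrices with unit columns, the answer depends on the largest concavity $\rho$ of the penalty. If $0<\rho<1$, the problem is CLS-hard for every piecewise smooth, efficiently computable penalty, even when the matrix is well conditioned. If $\rho>1$, it is solvable in polynomial time for MCP, for SCAD, and for every such penalty with a concave second derivative and at most logarithmic growth. The last class contains the logarithmic, transformed $\ell_1$ and exponential penalties. For the logarithmic penalty with $\rho>1$, we give a method that reaches, in polynomially many steps, a ball on which DCA is a certified contraction to a strict local minimizer. The case $\rho=1$ is left open.

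## 1 Introduction

A difference-of-convex (DC) program minimizes $f+g-h$ with $f,g,h$ convex [2]. In this paper we study
$$
\min_{x\in\mathbb R^n}F(x):=f(x)+\sum_{i=1}^n\phi(|x_i|),\qquad f(x)=\tfrac12\|Ax-b\|^2, \tag{1.1}
$$
where the columns of $A$ have unit norm and $\phi$ is a concave penalty. It is a DC program with $g(x)=\phi'(0)\|x\|_1$ and $h(x)=g(x)-\sum_i\phi(|x_i|)$. The following table lists five common penalties [3, 5, 6, 7] and their concavity $\rho=\sup(-\phi'')$.

| Penalty | Definition | $\rho$ |
|---|---|---|
| logarithmic | $\phi(t)=\gamma\log(1+t/\epsilon)$ | $\gamma/\epsilon^2$ |
| transformed $\ell_1$ | $\phi(t)=\gamma t/(t+\epsilon)$ | $2\gamma/\epsilon^2$ |
| exponential | $\phi(t)=\gamma(1-e^{-t/\epsilon})$ | $\gamma/\epsilon^2$ |
| MCP, $a>0$ | $\phi'(t)=(\gamma-t/a)_+$ | $1/a$ |
| SCAD, $a>1$ | $\phi'(t)=\min\{\gamma,(a\gamma-t)_+/(a-1)\}$ | $1/(a-1)$ |

DCA generates its iterates by
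$$
x^{k+1}\in\operatorname*{Argmin}_x\{f(x)+g(x)-\langle\nabla h(x^k),x\rangle\}. \tag{1.2}
$$
Its variants add a proximal term [4] or an extrapolation [3]. Recently, He, Dong and Rassias [1] observed that the proximal subproblem is the fixed point problem of a contraction. Their contractive DCA (cDCA) solves it by Picard iteration with an adaptive termination rule. They test cDCA on (1.1) with unit columns and the logarithmic penalty, and they ask how to accelerate it further. Once the inner problem is a contraction, it is natural to ask how fast the whole computation can be.

Global minimization with concave penalties is strongly NP-hard [8]. For critical points, the worst-case bounds known to us are polynomial in $1/\mathrm{tol}$, where tol is the accuracy. They are of order $\mathrm{tol}^{-2}$ for DCA on general DC programs [9], and of order $\mathrm{tol}^{-3/2}$ for second-order interior point methods with a scaled residual [10]. Linear rates follow from the Kurdyka–Łojasiewicz property [11], but without polynomial bounds on the constants. They also hold under restricted strong convexity [12].

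More is known for the non-Lipschitz $\ell_p$ penalty, $0<p<1$, where a zero coordinate is always locally optimal. Ge, Jiang and Ye [13] find a local minimizer of the linearly constrained problem in polynomial time. Ge, He and He [14] find an approximate KKT point of the least squares problem in $O(\log(1/\mathrm{tol}))$ iterations. For the penalties in the table the support may have to grow as well as shrink, and this can encode a hard problem.

On the negative side, Fearnley, Goldberg, Hollender and Savani [19] proved that finding a KKT point of a box-constrained quadratic program is CLS-complete; see also [21]. The class CLS equals PPAD $\cap$ PLS [20] and is believed to contain problems with no polynomial algorithm.

We show that the complexity of (1.1) changes at $\rho=1$. Under the regularity and computability conditions of Assumption 2.1, we prove the following.

* If $\rho<1$, computing an approximate critical point is CLS-hard for **every** penalty, even on well-conditioned matrices (Theorem 5.1).
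* If $\rho>1$, it takes polynomial time whenever $\phi''$ is concave and $\phi$ grows at most logarithmically (Theorem 4.2). For MCP and SCAD, $O(n)$ convex problems yield an exact local minimizer (Theorem 4.3).
* For the logarithmic penalty with $\rho>1$, DCA steps combined with two escape moves approximate a strict local minimizer in polynomial time (Theorem 4.1).

The scalar thresholding rule of $\phi$ is Lipschitz continuous when $\rho<1$ and discontinuous when $\rho>1$. Continuity of this rule is one of the properties that Fan and Li [6] ask of a penalty. For all five penalties in the table, it is therefore the more nonconvex regime that is tractable.

Section 2 collects definitions and known results. Section 3 presents the algorithm for the logarithmic penalty. Section 4 proves the polynomial bounds, and Section 5 proves hardness. Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|d\|_Q=(d^TQd)^{1/2}$, and $\mathbf 1$ for the vector of ones. For an index set $S$, $Q_S$ is the principal submatrix and $\nabla_SF$ is the gradient with respect to the variables in $S$. The penalty is always fixed. *Polynomial time* means deterministic time polynomial in the binary length of the rational input, which includes $\mathrm{tol}\in(0,1]$.

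**Assumption 2.1.** The function $\phi:[0,\infty)\to[0,\infty)$ is concave, nondecreasing and $C^1$, with $\phi(0)=0$. Outside a finite set, $D:=-\phi''$ exists, and it is Lipschitz continuous on each of the remaining open intervals. The number $\rho:=\sup D$ is positive and finite. At a rational point, $\phi$, $\phi'$ and $D$ (where defined) can be computed within $2^{-j}$ in time polynomial in $j$ and the length of the point.

The five penalties satisfy this assumption when their parameters are rational. Put $\beta=\phi'(0)$ and
$$
P(t)=\{\operatorname{sign}(t)\phi'(|t|)\}\quad(t\ne0),\qquad P(0)=[-\beta,\beta].
$$
Applied componentwise, $P=\partial g-\nabla h$.

**Definition 2.1.** A point $x$ is *tol-critical* if $\operatorname{dist}(0,\nabla f(x)+P(x))\le\mathrm{tol}$. The problem $\mathrm{Crit}(\phi)$ is: given rational $A$ with unit columns, $b$ and tol, find a rational point within distance tol of a tol-critical point.

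**Lemma 2.1** ([19]). *The following problem is CLS-complete. Given a rational quadratic $p$ on $[-1,1]^k$ and $\mathrm{tol}'>0$ in binary, find $z\in[-1,1]^k$ such that, for every $i$,*
$$
z_i>-1\Rightarrow\partial_ip(z)\le\mathrm{tol}',\qquad z_i<1\Rightarrow\partial_ip(z)\ge-\mathrm{tol}'. \tag{2.1}
$$

**Lemma 2.2** (ellipsoid method, [22, Section 3.2]). *Given rational $R,v>0$, there is a polynomial-time procedure that successively proposes rational points $y$ with $\|y\|\le R$ and receives nonzero rational vectors $c_y$. After a number of rounds polynomial in the dimension and the lengths of $R$ and $v$, the set*
$$
\{w:\ \|w\|\le R,\ \langle c_y,w-y\rangle\le0\text{ for all proposed }y\}
$$
*has volume less than $v$.*

We also use that a rational convex quadratic program that is bounded below can be solved exactly in polynomial time [23].

## 3 The certified difference-of-convex algorithm

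In this section $\phi$ is the logarithmic penalty and $\rho=\gamma/\epsilon^2>1$.

### 3.1 Motivation

DCA alone is not polynomial, even in this regime. Take $n=1$, $A=1$ and $b=2\sqrt\gamma-\epsilon$, and put $v^k=x^k+\epsilon-\sqrt\gamma$. If $v^0>0$, then (1.2) gives $1/v^{k+1}=1/v^k+1/\sqrt\gamma$. The iterates approach an inflection point, with a residual of order $k^{-2}$.

Two observations remove such obstacles. Firstly, $F$ is strongly concave in each coordinate on either side of zero. So a zero coordinate that is nearly ready to move can be moved with a definite gain. Secondly, the fourth derivative of the logarithm is negative. So a nearly flat direction also gives a definite gain. When neither move is available, either a DCA step makes progress or DCA is already a contraction.

**Remark 3.1.** Coordinatewise concavity underlies the lower bound theory of [16] and the exact relaxations of [17]. Hu, Li, Meng and Yang [15] used the sign of the fourth derivative to show that local minimizers of $\ell_p$-regularized least squares are nondegenerate. We use quantitative forms of both ideas.

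### 3.2 Algorithm

Replace $F(x)$ by $F(\epsilon x)/\gamma$. Then
$$
F(x)=f(x)+\sum_i\log(1+|x_i|),\qquad Q:=\nabla^2f\succeq0,\qquad Q_{ii}=1/\rho, \tag{3.1}
$$
and $f$ has rational coefficients if the data are rational. Set
$$
\tau=\frac{1-1/\rho}{8},\qquad \kappa=\frac{\tau^2}{12\lceil\sqrt n\rceil},\qquad \nu=\frac{\kappa^2}{32}.
$$
Let $S$ be the support of the current point $x$. Put $\sigma_i=\operatorname{sign}(x_i)$ for $i\in S$. For $i\notin S$, choose $\sigma_i\in\{\pm1\}$ with $\sigma_i\partial_if(x)\le0$. Define
$$
p_i=\sigma_i\partial_if(x)+\frac1{1+|x_i|},\qquad D_x=\operatorname{diag}\big((1+|x_i|)^{-2}\big)_{i\in S}.
$$
Vectors supported on $S$ are identified with elements of $\mathbb R^S$. When $Q_S\succ0$, put
$$
\mathcal Ty=y-Q_S^{-1}\nabla_SF(y)
$$
for every $y$ with the same sign pattern as $x$.

**Algorithm 3.1** (The certified difference-of-convex algorithm).

*Step 0:* Take $x^0$ and tol, and set $x=x^0$.

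*Step 1:* Apply the first of the following rules that is possible.

* (a) If $|x_i|\le\tau$ and $p_i\le\tau^2$ for some $i$, set $x_i=2\tau\sigma_i$ and repeat Step 1.
* (b) If $0<|x_i|\le\tau$ for some $i$, set $x_i=0$ and repeat Step 1.
* (c) If $x=0$, stop. Otherwise go to Step 2.

*Step 2:* If $Q_S\succ(1+\kappa)D_x$, go to Step 3. Otherwise find $d\ne0$ in $\mathbb R^S$ with $d^TQd\le(1+\kappa)d^TD_xd$. Writing $e_i=\sigma_id_i/(1+|x_i|)$, choose the length and sign of $d$ so that
$$
\max_i|e_i|=\frac\tau2,\qquad \langle\nabla_SF(x),d\rangle+\sum_i\Big(\frac{e_i^3}3+\frac{e_i^5}5\Big)\le0. \tag{3.2}
$$
Set $x=x+d$ and return to Step 1.

*Step 3:* Put $d=\mathcal Tx-x$. If $\|d\|_Q\le\nu$, go to Step 4. Otherwise take the largest $t\in(0,1]$ such that $\sigma_i(x_i+td_i)\ge0$ on $S$. Set $x=x+td$ and return to Step 1.

*Step 4:* Put $U=1+\|x\|_\infty$ and $y=x$. Repeat $y=\mathcal Ty$ until $\|\mathcal Ty-y\|_Q\le\kappa\,\mathrm{tol}/(2U)$. Output $y$.

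The next lemma justifies the termination rule.

**Lemma 3.1.** *Suppose that Step 3 is reached at $x$, and let $\mathcal B=\{y\in\mathbb R^S:\|y-x\|_Q\le\kappa/8\}$.*

(i) *Every $y\in\mathcal B$ has the sign pattern of $x$ and satisfies $|\partial_if(y)|<1$ for $i\notin S$.*

(ii) *On $\mathcal B$, the map $\mathcal T$ is a $(1-\kappa/2)$-contraction in $\|\cdot\|_Q$.*

(iii) *If $\|\mathcal Tx-x\|_Q\le\nu$, then $\mathcal T$ maps $\mathcal B$ into itself, and its fixed point $x^*$ is a strict local minimizer of $F$ with $F(x^*)\le F(x)$. Moreover,*
$$
\|y-x^*\|\le\frac{2U}\kappa\|\mathcal Ty-y\|_Q,\qquad\forall y\in\mathcal B. \tag{3.3}
$$

*Proof.* (i) After Step 1, $|x_i|>\tau$ on $S$ and $|\partial_if(x)|<1-\tau^2$ outside $S$. In particular,
$$
\tfrac\tau2(1+|x_i|)<|x_i|,\qquad i\in S. \tag{3.4}
$$
Since $Q_S\succ D_x$, every $y\in\mathcal B$ satisfies $|y_i-x_i|\le\frac\kappa8(1+|x_i|)$. So the signs are preserved. Also $|\partial_if(y)-\partial_if(x)|\le Q_{ii}^{1/2}\|y-x\|_Q<\tau^2$.

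(ii) The Jacobian of $\mathcal T$ at $y$ is $Q_S^{-1}D_y$. As $\kappa\le1/3$,
$$
0\preceq D_y\preceq\frac{D_x}{(1-\kappa/8)^2}\preceq\frac{Q_S}{(1-\kappa/4)(1+\kappa)}\preceq\Big(1-\frac\kappa2\Big)Q_S. \tag{3.5}
$$
The claim follows because $\mathcal B$ is convex.

(iii) For $y\in\mathcal B$,
$$
\|\mathcal Ty-x\|_Q\le\Big(1-\frac\kappa2\Big)\frac\kappa8+\nu=\frac\kappa8-\nu. \tag{3.6}
$$
Banach's principle gives a fixed point $x^*\in\mathcal B$, so $\nabla_SF(x^*)=0$. By (3.5), the Hessian $Q_S-D_y$ is positive definite on $\mathcal B$. Hence $x^*$ is the unique minimizer of $F$ on $\mathcal B$.

By (i), there is $c>0$ with $F(w)\ge F(w_S,0)+c\|w_{S^c}\|_1$ for all $w$ near $x^*$. So $x^*$ is a strict local minimizer in $\mathbb R^n$. Finally, (3.3) is the usual error bound for a contraction combined with $Q_S\succeq U^{-2}I$. ∎

**Remark 3.2.** In case (iii), $\mathcal Ty$ satisfies the optimality conditions of (1.2) with $x^k=y$. Thus Step 4 is DCA itself, and it is the *outer* iteration that has been certified as a contraction.

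## 4 Complexity analysis above the threshold

We begin with Algorithm 3.1. The updates in Steps 1(a), 2 and 3 are called *major*.

**Theorem 4.1.** *Let $F$ be given by (3.1) with $\rho>1$, and put $\Delta=F(x^0)-\min f$.*

(i) *Algorithm 3.1 stops after $O(\tau^{-8}n^2\Delta)$ major updates and $O(\tau^{-2}\sqrt n\,(1+\Delta+\log(1/\mathrm{tol})))$ iterations in Step 4. Its output is within tol of a strict local minimizer $x^*$ with $F(x^*)\le F(x^0)$.*

(ii) *For rational data, such an output can be computed in polynomial time.*

*Proof.* (i) We show that every major update decreases $F$ by at least $\nu^2/2$.

In Step 1, let $\psi(t)$ be the value of $F$ when $x_i$ is replaced by $\sigma_it$. Then $\psi'(|x_i|)=p_i$, and on $[0,2\tau]$,
$$
\psi''\le1/\rho-(1+2\tau)^{-2}\le-4\tau.
$$
In case (a), the displacement $t=2\tau-|x_i|$ is at least $\tau$. So $F$ changes by at most $\tau^2t-2\tau t^2\le-\tau^3$. In case (b), $p_i>0$, and concavity gives $\psi(0)\le\psi(|x_i|)$. At most $n$ updates of type (b) occur consecutively.

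In Step 2, the signs are preserved by (3.4). For $e>-1$, Taylor's formula gives
$$
\log(1+e)\le e-\frac{e^2}2+\frac{e^3}3-\frac{e^4}4+\frac{e^5}5.
$$
Using (3.2) and $\kappa e^2/2\le e^4/8+\kappa^2/2$, we get
$$
F(x+d)-F(x)\le\sum_i\Big(\frac{\kappa e_i^2}2-\frac{e_i^4}4\Big)\le\frac{n\kappa^2}2-\frac{\tau^4}{128}\le-\frac{\tau^4}{256}.
$$

In Step 3, Lemma 3.1(i) gives $t\ge\min\{1,\kappa/(8\|d\|_Q)\}$. Concavity of the logarithm yields
$$
F(x+td)-F(x)\le-(t-t^2/2)\|d\|_Q^2\le-\nu^2/2.
$$

Hence there are at most $2\Delta/\nu^2=O(\tau^{-8}n^2\Delta)$ major updates. If the algorithm stops in Step 1(c), then $\|\nabla f(0)\|_\infty<1$, so $0$ is a strict local minimizer. Otherwise Lemma 3.1 applies. All points before Step 4 satisfy $\sum_i\log(1+|x_i|)\le\Delta$, so $\log U\le\Delta$. This gives the bound for Step 4.

(ii) Compute a rational minimizer $\bar x$ of $f$ and an integer $B\ge\sum_i\log(1+|\bar x_i|)$ of polynomial magnitude. If $f(x^0)-f(\bar x)\ge B$, then $F(\bar x)\le F(x^0)$, and we replace $x^0$ by $\bar x$. In either case $\Delta$ is now polynomially bounded.

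All steps use rational arithmetic, and Step 2 is symmetric Gaussian elimination. It remains to control the lengths of the numbers. On $\{F\le F(x^0)\}$ we have $\|x\|_\infty\le e^\Delta$ and $\|\nabla f(x)\|_\infty\le\sqrt{2\Delta}$. After each major update, truncate the coordinates toward zero to multiples of $2^{-j}$. This increases $F$ by at most $n2^{-j}\sqrt{2\Delta}+n^22^{-2j}/2$, which is below $\nu^2/4$ for a polynomially bounded $j$. The bound on the number of major updates at most doubles.

In Step 4, round each iterate with error at most $\nu\,\mathrm{tol}/U$ in $\|\cdot\|_Q$. By (3.6), the iterates stay in $\mathcal B$. After $k$ iterations,
$$
\|\mathcal Ty-y\|_Q\le2\|y-x^*\|_Q\le\frac\kappa4\Big(1-\frac\kappa2\Big)^k+\frac{\kappa\,\mathrm{tol}}{8U}.
$$
So the test is met within the same order of iterations. ∎

For bounded penalties, the gain from a flat direction can be exponentially small. We therefore use a different argument, which trades a failure of convexity for a smaller support. It follows Hinder's idea [18] of running a cutting plane method until it exposes nonconvexity.

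**Lemma 4.1.** *Let $\psi$ be $C^2$ on an interval $I\supset[0,1]$, with $\psi''$ concave. Let $\eta\ge0$, and suppose that $\psi'(0)\ge-\eta$ and $\psi(1)<\psi(0)-\eta$. Then*
$$
\psi(t)\le\psi(0)+\eta|t|
$$
*holds for all $t\ge1$ in $I$, or for all $t\le0$ in $I$.*

*Proof.* There is $t'\in(0,1)$ with $\psi'(t')<-\eta$. Hence there is $t''\in(0,t')$ with $\psi''(t'')<0$. The set $\{\psi''\ge0\}$ is an interval, so $\psi$ is concave on one side of $t''$.

If this is the right side, then $\psi$ decreases after $t'$, and $\psi(t)\le\psi(1)$ for $t\ge1$. If it is the left side, then $\psi(t)\le\psi(0)+t\psi'(0)$ for $t\le0$. ∎

**Theorem 4.2.** *Let $\phi$ satisfy Assumption 2.1 with $\rho>1$. Suppose that $D$ is continuous and convex on $[0,\infty)$, and that $\phi(t)=O(\log t)$ as $t\to\infty$. Then a tol-critical point of (1.1) can be computed in polynomial time.*

*Proof.* Since $D$ is nonnegative, convex and integrable, it is nonincreasing, and $D(0)=\rho$. Fix rational $\tau,\mu>0$ with $D\ge(1+\rho)/2+\mu$ on $[0,\tau]$.

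*Reduction to a bounded region.* Let $\bar x$ be a rational minimizer of $f$, and put $f_*=f(\bar x)$. By the growth condition, there is an integer $\Delta\ge\sum_i\phi(|\bar x_i|)$ of polynomial magnitude. Add $\frac\vartheta2\|x\|^2$ to $f$, where $\vartheta>0$ is rational, of polynomial length, and satisfies
$$
\vartheta\le(\rho-1)/2,\qquad\vartheta\|\bar x\|^2\le2,\qquad8\vartheta(\Delta+2)\le\mathrm{tol}^2.
$$
From now on $f$ and $F$ include this term. Then $F\ge f_*$ and $F(\bar x)\le f_*+\Delta+1$.

On $\mathcal L=\{F\le f_*+\Delta+2\}$ we have $\|\vartheta x\|\le\mathrm{tol}/2$. So it suffices to find a $(\mathrm{tol}/2)$-critical point in $\mathcal L$. Choose $R,M\ge1$ of polynomial length with the following properties: $\mathcal L\subset\{\|x\|<R\}$, $M\ge\|\nabla^2f\|+\rho$, and $F$ is $M$-Lipschitz on $\{\|x\|\le R+1\}$.

*The face step.* Let $\alpha\in(0,1/4]$, and let $x\ne0$ have support $S$ and satisfy $F(x)\le f_*+\Delta+3/2$. We show how to find in polynomial time a point $x'$ with $F(x')\le F(x)+\alpha$ such that
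$$
\operatorname{supp}x'\subsetneq S,\qquad\text{or}\qquad\operatorname{supp}x'=S\ \text{ and }\ \|\nabla_SF(x')\|\le\alpha. \tag{4.1}
$$
After changing signs, we work in $\mathbb R^S_+$ with $x>0$. Concavity of $\phi$ gives, on this orthant,
$$
F(w)\le F(z)+\langle\nabla F(z),w-z\rangle+\tfrac M2\|w-z\|^2. \tag{4.2}
$$
Put $\delta=\alpha^2/(64M)$. Choose $\zeta>0$ of polynomial length so that $\eta:=8MR^2\zeta$ satisfies $\eta\le\alpha\delta/(8RM)$. Then also $2\zeta^2\le\eta<\delta$. Let $\hat F$ and $\hat G$ be fixed rational approximations of $F$ and $\nabla F$, with errors at most $\zeta^2$.

We keep a list of positive points $z$ with $\hat F(z)\le\hat F(x)$, starting with $x$. If a listed point has $\|\hat G(z)\|\le\alpha/2$, we return it.

Run Lemma 2.2 with $v=(\delta/M)^{|S|}/|S|!$. If a proposed point $y$ has $y_j\le0$, use the cut $w_j\ge y_j$. Otherwise we add a point $z$ to the list as follows. If $\hat F(y)\le\hat F(x)$, take $z=y$. If not, bisect $[x,y]$ to obtain points $z$ and $z'=z+t(y-x)$ with
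$$
\zeta/2<t\le\zeta,\qquad\hat F(z)\le\hat F(x)<\hat F(z').
$$
By (4.2), $\langle\nabla F(z),y-x\rangle\ge-4\zeta-2MR^2\zeta$. In both cases, therefore, $\langle\nabla F(z),y-z\rangle\ge-6MR^2\zeta$. Use the cut $c_y=\hat G(z)$. Every $w$ with $\|w\|\le R$ that violates this cut satisfies
$$
\langle\nabla F(z),w-z\rangle\ge-\eta. \tag{4.3}
$$

When the procedure ends, let $z^*$ be the listed point with the least $\hat F$. By (4.2),
$$
F(z^*-t\hat G(z^*))\le F(z^*)-\tfrac t4\|\hat G(z^*)\|^2
$$
for $0\le t\le1/M$, as long as the point remains nonnegative. If this segment meets the boundary of the orthant, return the first such point. Otherwise its endpoint $w^0$ is positive and $F(w^0)\le F(z^*)-4\delta$.

Consider the simplex formed by $w^0$ and its translates by $\delta/M$ along the positive coordinate directions. It has volume $v$. Its vertices are positive, lie in $\mathcal L$, and have value at most $F(z)-\delta$ for every listed $z$. Hence some vertex $w$ violates the cut of some listed $z$. For this pair, (4.3) holds and $\|w-z\|\ge\delta/M$.

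The function $\psi(t)=F(z+t(w-z))$ has a concave second derivative, because $f$ is quadratic and $D$ is convex. So Lemma 4.1 applies. Follow the ray that it provides. While the ray stays in the orthant and in the ball of radius $R$, we have $|t|\le2RM/\delta$, and thus
$$
\psi(t)\le F(x)+2\zeta^2+\alpha/4.
$$
Such points belong to $\mathcal L$, so the ray cannot reach the sphere of radius $R$. It therefore meets the boundary of the orthant, where the same bound holds. Compute the at most two boundary points of the line, and return the one with the least $\hat F$.

In every case the returned point has $F\le F(x)+\alpha/2$. It has either a smaller support or a gradient of norm at most $3\alpha/4$. Truncate it toward zero to a fixed grid of polynomial precision, changing $F$ and its gradient on the orthant by at most $\alpha/4$. This gives (4.1), and the length of $x'$ is bounded independently of the length of $x$.

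*The outer loop.* Choose $\alpha$ with $n\alpha\le\min\{1/4,\ \mu\tau^2/4,\ \mathrm{tol}/2\}$, and a rational $\hat\beta\in[\beta,\beta+\alpha]$. Start at $\bar x$. At most $n$ face steps produce a point $x$ that is zero or satisfies $\|\nabla_SF(x)\|\le\alpha$.

If $|\partial_if(x)|\le\hat\beta$ for all $i\notin S$, then $x$ is $\sqrt n\,\alpha$-critical, and we stop. Otherwise choose a violating index $i$ and set $x_i=-\tau\operatorname{sign}(\partial_if(x))$. Along this move, the initial slope is negative and the second derivative is at most $-\mu$. So $F$ decreases by at least $\mu\tau^2/2$, and we begin a new round.

Each complete round decreases $F$ by at least $\mu\tau^2/4$, and $F$ never exceeds $F(\bar x)+1/4$. Hence the face step is always applicable, and there are $O(1+\Delta)$ rounds. ∎

For MCP and SCAD, $D$ is not convex, but a direct argument is available.

**Theorem 4.3.** *Let $\phi$ be MCP or SCAD with rational parameters and $\rho>1$. Then an exact local minimizer of (1.1) can be found by solving $O(n)$ convex quadratic programs, and hence in polynomial time.*

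*Proof.* In both cases, $\phi'$ equals $\beta$ on $[0,t_1]$, decreases linearly to zero on $[t_1,t_2]$, and vanishes afterwards. Here $t_1\ge0$ and $r:=t_2-t_1=\beta/\rho<\beta$. The supremum of $\phi$ is $\bar\phi=\beta t_1+\beta r/2$. For an index set $J$, define
$$
G_J(x)=f(x)+\beta\sum_{i\notin J}|x_i|+\bar\phi\,|J|.
$$
Let $x$ minimize $G_J$. Then $\partial_if(x)=0$ on $J$, and $-\partial_if(x)\in\beta\,\partial|x_i|$ outside $J$. We change $J$ in two situations.

* Suppose that $i\in J$ and $|x_i|\le t_2$. Remove $i$ from $J$, and shrink $|x_i|$ to $\min\{|x_i|,t_1\}$. The value changes by at most $r^2/2+\beta t_1-\bar\phi=-r(\beta-r)/2$.
* Suppose that $i\notin J$, $|x_i|\ge t_1$ and $|\partial_if(x)|=\beta$. Add $i$ to $J$, and subtract $\partial_if(x)$ from $x_i$. The value changes by at most $\bar\phi-\beta t_1-\beta^2/2=-\beta(\beta-r)/2$.

After each change we minimize the new $G_J$. Start with $J=\{1,\dots,n\}$. The minimum of $G_J$ is initially $\min f+n\bar\phi$ and is never below $\min f$. So there are at most $2n\bar\phi/(r(\beta-r))$ changes.

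At termination, $|x_i|>t_2$ on $J$. If $t_1>0$, then $|x_i|<t_1$ outside $J$, so $F=G_J$ near $x$. If $t_1=0$, then $x_i=0$ and $|\partial_if(x)|<\beta$ outside $J$. In that case, for $y$ near $x$, convexity of $f$ gives
$$
F(y)-F(x)\ge\sum_{i\notin J}\big(\phi(|y_i|)-|\partial_if(x)||y_i|\big)\ge0.
$$
In both cases $x$ is a local minimizer. ∎

## 5 Hardness below the threshold

Now let $\phi$ be any penalty satisfying Assumption 2.1 with $\rho<1$. Put $K=1/(1-\rho)$. The map $t\mapsto t+P(t)$ is onto and strongly monotone with modulus $1/K$. Its inverse $\Theta$ is the thresholding rule of $\phi$. It is nondecreasing and $K$-Lipschitz, it vanishes on $[-\beta,\beta]$, and $|\Theta(u)-u|\le\beta$.

Put $W=I-A^TA$ and $c=A^Tb$. A point $x$ is tol-critical exactly when
$$
x=\Theta(c+Wx+e)\quad\text{for some }e\text{ with }\|e\|\le\mathrm{tol}, \tag{5.1}
$$
where $\Theta$ acts componentwise. The columns of $A$ have unit norm exactly when $W$ has zero diagonal.

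We simulate each variable of a box-constrained quadratic program by four coordinates. Two of them lie where $\phi$ is almost maximally concave and create a flat direction. The other two lie at the edge of the interval $[-\beta,\beta]$ and create the two ends of the box.

Fix $\ell\in(0,\rho)$, and put $k_1=1/(1-D(0^+))\in[1,K]$. Given $\eta>0$ and a point $t_0>0$ near which $D$ is Lipschitz, define
$$
k_0=\frac1{1-D(t_0)},\qquad u_0=t_0+\phi'(t_0),\qquad \omega^2k_0+2\eta^2k_1=\frac1{k_0}, \tag{5.2}
$$
where the last equation determines $\omega>0$. For $\theta>0$, consider the set-valued map
$$
\begin{aligned}
\Lambda(s)={}&t_0+s+P(t_0+s)-u_0-\omega\big[\Theta(u_0+\omega s)-t_0\big]\\
&-\eta\big[\Theta(\beta+\eta\theta+\eta s)-\Theta(\beta+\eta\theta-\eta s)\big].
\end{aligned}
$$

**Lemma 5.1.** *There are rational $\eta,t_0>0$ and constants $c_0,C>0$ such that $\omega$ is well defined and $\omega^2+2\eta^2<(1-\ell)^2$. Moreover, for all sufficiently small $\theta$ and all $\xi\in\Lambda(s)$,*
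$$
|\xi|\le C\theta^2\quad\text{if }|s|\le\theta,\qquad \operatorname{sign}(s)\,\xi\ge c_0(|s|-\theta)-C\theta^2\quad\text{if }|s|\ge\theta. \tag{5.3}
$$

*Proof.* Put $s^*=12\beta/\ell$. Choose $y^*\in(0,\beta]$ such that $\Theta$ is $\frac54k_1$-Lipschitz on $[\beta,\beta+y^*]$. Next choose a rational $\eta>0$ with
$$
\eta(s^*+1)\le y^*,\qquad2\eta^2K^2<1,\qquad K^{-2}+2\eta^2<(1-\ell)^2.
$$
Finally, choose a rational $t_0$ with $D(t_0)$ so close to $\rho$ that
$$
K/k_0^2-1/K\le\eta^2/4,\qquad k_0^{-2}+2\eta^2<(1-\ell)^2.
$$
Then (5.2) defines $\omega\in(0,1/k_0)$, and the first assertion follows.

*Case $|s|\le\theta$.* For small $y$, we have $\Theta(u_0+y)=t_0+k_0y+O(y^2)$. For small $y\ge0$, we have $\Theta(\beta+y)=k_1y+O(y^2)$. Hence
$$
\xi=(1/k_0-\omega^2k_0-2\eta^2k_1)s+O(\theta^2)=O(\theta^2).
$$

*Case $\theta\le|s|\le s^*$.* One of the arguments $\beta+\eta\theta\pm\eta s$ lies in $[0,\beta]$, where $\Theta$ vanishes. The other lies in $[\beta,\beta+y^*]$. By (5.2) and $k_0\le K$, we have $\omega^2K\le K/k_0^2-2\eta^2k_1$. So on each of the intervals $[\theta,s^*]$ and $[-s^*,-\theta]$, the map $\Lambda$ is strongly monotone with modulus at least
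$$
\frac1K-\omega^2K-\frac54\eta^2k_1\ge\frac1K-\frac K{k_0^2}+\frac34\eta^2k_1\ge\frac{\eta^2}2.
$$
Together with the first case at $s=\pm\theta$, this proves (5.3) on these intervals.

*Case $|s|\ge s^*$.* The values of $P$, of $\Theta(u)-u$ and of $u_0-t_0$ are all bounded by $\beta$ in absolute value. Therefore
$$
|\xi-(1-\omega^2-2\eta^2)s|\le6\beta.
$$
Since $1-\omega^2-2\eta^2\ge\ell$, we obtain $\operatorname{sign}(s)\,\xi\ge\ell|s|/2$.

Thus (5.3) holds with $c_0=\min\{\eta^2,\ell\}/2$. ∎

**Theorem 5.1.** *Let $\phi$ satisfy Assumption 2.1 with $\rho<1$, and let $0<\ell<\rho$. Then $\mathrm{Crit}(\phi)$ is CLS-hard, even for matrices with $\ell I\preceq A^TA\preceq(2-\ell)I$.*

*Proof.* Take an instance $p(z)=\frac12z^TNz+q^Tz$ of Lemma 2.1, with $N$ symmetric. Scale $p$ and $\mathrm{tol}'$ so that $\|q\|_\infty\le1$ and the absolute row sums of $N$ are at most one. Below, $O(\cdot)$ refers to the maximum norm, with constants depending only on $\phi$ and $\ell$.

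*The instance.* Let $\delta>0$ be a small rational number, and put $\theta=\delta^2$ and $G=\omega I-\delta N$. For $x=(t_0\mathbf 1+s,\,v,\,v^+,\,v^-)\in\mathbb R^{4k}$, consider the system
$$
\begin{aligned}
t_0\mathbf 1+s&=\Theta\big(u_0\mathbf 1+G(v-t_0\mathbf 1)+\eta(v^+-v^-)-2\omega k_0\delta\theta q\big),\\
v&=\Theta(u_0\mathbf 1+Gs),\\
v^\pm&=\Theta\big((\beta+\eta\theta)\mathbf 1\pm\eta s\big).
\end{aligned} \tag{5.4}
$$
It has the form $x=\Theta(c+Wx)$, where $c=O(1)$ and
$$
W=\begin{pmatrix}0&B\\B^T&0\end{pmatrix},\qquad B=(G,\ \eta I,\ -\eta I).
$$
The matrix $W$ is symmetric with zero diagonal. For small $\delta$,
$$
\|W\|^2\le(\omega+\delta)^2+2\eta^2<(1-\ell)^2.
$$

Replace $\omega$ and the entries of $c$ by rational approximations with error at most tol, which is possible by Assumption 2.1. For small tol, the rational matrix $Q=I-W$ has unit diagonal and satisfies $\ell I\preceq Q\preceq(2-\ell)I$.

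Compute a rational $LDL^T$ factorization of $Q$. Write each pivot $i/j$ as $ij/j^2$, and use the binary expansion of $ij$ to express it as a sum of polynomially many rational squares. This gives a rational $A$ with $A^TA=Q$. Set $b=AQ^{-1}c$, so that $A^Tb=c$.

Since $Q\succeq\ell I$ and $P$ is bounded, every tol-critical point has Euclidean norm $O(\sqrt k)$. Choose tol to be a small constant multiple of $\theta^2/k$. By (5.1), every tol-critical point then satisfies (5.4), with errors at most $\theta^2$ in the arguments of $\Theta$.

*Localization.* Fix such a point. Invert $\Theta$ in the first equation of (5.4), and substitute the equations for $v^\pm$. We obtain a vector $\xi$ with $\xi_i\in\Lambda(s_i)$ and
$$
\xi=G(v-t_0\mathbf 1)-\omega\big[\Theta(u_0\mathbf 1+\omega s)-t_0\mathbf 1\big]-2\omega k_0\delta\theta q+O(\theta^2). \tag{5.5}
$$
Since $\Theta$ is Lipschitz, the equation for $v$ gives
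$$
v=\Theta(u_0\mathbf 1+\omega s)+O(\delta\|s\|_\infty+\theta^2),\qquad v-t_0\mathbf 1=O(\|s\|_\infty+\theta^2).
$$
Hence $\xi=O(\delta\|s\|_\infty+\delta\theta)$. Apply (5.3) to a largest component of $s$. For small $\delta$, it follows that
$$
\|s\|_\infty\le(1+O(\delta))\theta. \tag{5.6}
$$

*Decoding.* By (5.6), we may expand $\Theta$ at $u_0$ and get $v-t_0\mathbf 1=k_0Gs+O(\theta^2)$. As $\delta^2=\theta$, equation (5.5) becomes
$$
\xi=k_0(G^2-\omega^2I)s-2\omega k_0\delta\theta q+O(\theta^2)=-2\omega k_0\delta\theta\,\nabla p(s/\theta)+O(\theta^2).
$$
By (5.3), $s_i\ge-\theta$ implies $\xi_i\ge-C\theta^2$, and $s_i\le\theta$ implies $\xi_i\le C\theta^2$. Therefore
$$
s_i\ge-\theta\Rightarrow\partial_ip(s/\theta)\le O(\delta),\qquad s_i\le\theta\Rightarrow\partial_ip(s/\theta)\ge-O(\delta). \tag{5.7}
$$

A solution of $\mathrm{Crit}(\phi)$ provides $\tilde z$ with $\|\tilde z-s/\theta\|_\infty\le\delta$, where $s$ comes from some tol-critical point. Set $z_i=\pm1$ if $\pm\tilde z_i\ge1-\delta$, and $z_i=\tilde z_i$ otherwise. Then $z_i>-1$ implies $s_i\ge-\theta$, and $z_i<1$ implies $s_i\le\theta$. Also $z-s/\theta=O(\delta)$ by (5.6).

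Thus (5.7) gives (2.1) with tolerance $O(\delta)$. Taking $\delta$ to be a small constant multiple of $\min\{1,\mathrm{tol}'\}$ completes the polynomial-time reduction. ∎

**Corollary 5.1.** *For each of the five penalties in Section 1, with rational parameters, $\mathrm{Crit}(\phi)$ is solvable in polynomial time if $\rho>1$ and is CLS-hard if $\rho<1$.*

*Proof.* The first three penalties have convex $D$ and at most logarithmic growth. Apply Theorems 4.2, 4.3 and 5.1. ∎

**Remark 5.1.** The condition $\ell<\rho$ is the natural limit, since $F$ is convex when $A^TA\succeq\rho I$. On the hard instances, the proximal gradient map for (1.2) with unit step is already a $(1-\ell)$-contraction. So the difficulty lies in the outer iteration. No efficiently computable choice of proximal parameter, warm start or termination rule makes cDCA polynomial on these instances, unless all of CLS is solvable in polynomial time.

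**Remark 5.2.** The logarithmic experiments in [1] use unit columns, $\gamma=0.01$ and $\epsilon=0.5$. These values give $\rho=0.04$, which is on the hard side. With the same $\gamma$, every $\epsilon<0.1$ is on the polynomial side. These are worst-case statements and do not describe the random instances used there.

## 6 Concluding Remarks

For five standard DC penalties and matrices with unit columns, we located the point at which computing a critical point changes from CLS-hard to polynomial. It is the point at which the thresholding rule loses continuity. The hardness result needs no assumption on the shape of the penalty beyond Assumption 2.1, while the polynomial algorithms use additional structure.

The case $\rho=1$ remains open. It would also be interesting to determine which other penalties with $\rho>1$ are tractable, and whether nonquadratic losses or nonseparable regularizers such as $\ell_{1-2}$ have a similar threshold.
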